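# THE COST OF FINITE LABELS IN SIMPLICIAL CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dreisigmeyer's direct search method uses the completely labeled $N$-faces of a Kuhn triangulation as a stand-in for a $K$-dimensional manifold given by $N$ equations. We determine how accurate such a stand-in can be. We allow any periodic scheme that keeps $B$ bits of the constraint value at each vertex, satisfies an oriented Sperner lemma, and has a polynomial *a priori* distance bound. Its surplus is the ratio of the mean number of accepted faces to the mean number of faces meeting the manifold. For $K\le N/\log N$ and $CK\log N\le B\le N\log N$, the best worst-case surplus over well-conditioned affine constraints is $(N/B)^{N/2}$, to within a factor $(C\log N)^{N/2}$. In particular, every such scheme with $N+1$ labels has worst-case surplus at least $N^{N/2-o(N)}$, and this persists under mesh refinement on a suitable compact manifold. For the classical labels, even $N\ge4$ and a given mesh, we also construct a smooth, nearly linear map whose zero set is a straight line, along which pivoting needs $N!/(2^NN^2)$ steps to advance $N^2$ mesh widths.

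**Key words:** Direct search methods, simplicial continuation, Sperner's lemma, lower bounds

**AMS subject classifications:** 90C56, 65H20, 68Q17

## 1 Introduction

Consider the problem

$$\min f(\mathbf x)\quad\text{subject to}\quad \mathbf g(\mathbf x)=\mathbf 0, \tag{1.1}$$

where $\mathbf g:\mathbb R^{N+K}\to\mathbb R^N$ is smooth and has full rank on the feasible set $\mathcal M$. Dreisigmeyer [5] proposed a direct search method for (1.1) built on the continuation algorithm of Allgower and Schmidt [2]. Each vertex $v$ of a Kuhn triangulation receives one of $N+1$ labels, computed from the signs in $\mathbf g(v)$. An $N$-face carrying all of the labels is called completely labeled.

The method relies on two things. Completely labeled faces lie within an *a priori* distance of $\mathcal M$, and on a fine mesh each one is expected to supply a feasible trial point. We ask how nearly the second property can hold when the labeling rule is chosen as well as possible.

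If the exact vectors $\mathbf g(v)$ are kept, one can select precisely the faces on which the piecewise-linear interpolant vanishes [1]. Boissonnat, Kachanovich and Wintraecken [3] showed that the cost of doing so is polynomial in the ambient dimension for fixed $K$. Integer labels have long been regarded as less efficient [14]. The exponential lower bounds of Todd [15] and of Hirsch, Papadimitriou and Vavasis [7] do not measure this loss, since they apply to methods using exact values. Quantitative Sperner lemmas bound the number of completely labeled simplices by a degree [11], which here is one, or count simplices that are merely not monochromatic [10]. We know of no earlier bound relating the number of spurious faces to the information in a label.

We let each vertex keep $B$ bits about $\mathbf g(v)$, and let each face apply any test to the labels of its vertices. The rules may vary periodically over the mesh. They must obey an *a priori* distance bound and an oriented Sperner lemma. The surplus compares the mean number of accepted faces with the mean number meeting $\mathcal M$, on a randomly translated mesh.

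Let $S^*(B)$ be the least worst-case surplus over affine constraints with singular values in $[1/2,3/2]$, when the constant in the distance bound is at most $N^2$. For $K\le N/\log N$ and $3K\log_2(49N)\le B\le N\log N$ we prove

$$\left(\frac{cN}{B\log N}\right)^{N/2}\le S^*(B)\le\left(\frac{CN\log N}{B}\right)^{N/2}. \tag{1.2}$$

For fixed $K$ and $B=N^\beta$, $0<\beta\le1$, the optimal surplus is therefore $N^{(1-\beta)N/2+o(N)}$. The lower bound also covers every such rule with $N+1$ labels.

Section 2 defines labeling schemes. The lower bound is proved in section 3, and the matching scheme is built in section 4. Section 5 shows that, with the classical labels, factorially many spurious faces can lie on the path the algorithm has to follow. Section 6 discusses the scope of the results.

Throughout, $N\ge3$, $1\le K\le N$ and $d=N+K$. The letters $c,C,C_0,C_1$ denote positive absolute constants. Norms are Euclidean or spectral unless marked otherwise.

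## 2 Labeling schemes

The simplices of the Kuhn triangulation of $\mathbb R^d$ are the chains $v_0<\cdots<v_j$ in $\mathbb Z^d$ with $v_j-v_0\in\{0,1\}^d$. A *family* is a set of $N$ nonzero vectors in $\{0,1\}^d$ with disjoint supports. Fix an order on each family and write it as a matrix $W=[w_1,\ldots,w_N]$. Every $N$-face is uniquely of the form

$$\tau(u,W,\pi)=[u,\ u+w_{\pi(1)},\ u+w_{\pi(1)}+w_{\pi(2)},\ \ldots],$$

where $u\in\mathbb Z^d$ and $\pi$ is a permutation. The faces with $u\in v+W\mathbb Z^N$ triangulate the flat $v+W\mathbb R^N$, in which their orientation is $\operatorname{sgn}\pi$.

**Definition 2.1 (Scheme)** *A scheme with $q$ labels consists of a Borel map $\ell_v:\mathbb R^N\to\{1,\ldots,q\}$ for each vertex and a map $\chi_\tau:\{1,\ldots,q\}^{N+1}\to\{-1,0,1\}$ for each $N$-face. These are invariant under translation by $P\mathbb Z^d$ for some integer $P\geq 1$. For $\tau=[v_0,\ldots,v_N]$ write*

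$$\chi_\tau(\mathbf g)=\chi_\tau\big(\ell_{v_0}(\mathbf g(v_0)),\ldots,\ell_{v_N}(\mathbf g(v_N))\big),$$

*and call $\tau$ accepted if $\chi_\tau(\mathbf g)\ne0$. The following two assumptions are required.*

**Distance assumption:** There is a radius $R\ge1$ such that every accepted face satisfies

$$\max_j\|\mathbf g(v_j)\|\le R\max_{i,j}\|\mathbf g(v_i)-\mathbf g(v_j)\|.$$

**Sperner assumption:** There is an integer $D\ne0$ such that, whenever $\mathbf g(\mathbf x)=A\mathbf x+\mathbf b$, $v\in\mathbb Z^d$ and $\det(AW)\ne0$,

$$\sum_{u\in v+W\mathbb Z^N}\sum_\pi\operatorname{sgn}(\pi)\,\chi_{\tau(u,W,\pi)}(\mathbf g)=D\operatorname{sgn}\det(AW). \tag{2.1}$$

The first assumption keeps accepted faces near $\mathcal M$ and makes the sum (2.1) finite. The second is the usual reason why no regular zero is missed. On the mesh $\mathbf v^0+\delta\mathbb Z^d$ we apply the scheme to $\mathbf x\mapsto\mathbf g(\mathbf v^0+\delta\mathbf x)/\delta$.

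The *classical label* of $\mathbf y\in\mathbb R^N$ is its number of leading nonnegative entries. For this rule $\chi_\tau$ is the sign of the permutation of $0,\ldots,N$ formed by the labels, or zero if a label is missing.

**Lemma 2.2** *The classical labels form a scheme with $R=\sqrt N$ and $D=\pm1$.*

PROOF. This is the standard degree argument. On a completely labeled face each $g_i$ takes a negative and a nonnegative value, which gives $R$.

Let $\mathbf c_j=(1,\ldots,1,-1,0,\ldots,0)$ with $j$ ones for $j<N$, and let $\mathbf c_N=(1,\ldots,1)$. These are the vertices of a simplex with $\mathbf 0$ in its interior. On the flat, let $H$ be the piecewise-linear map sending each vertex labeled $j$ to $\mathbf c_j$. Up to a fixed sign, the left side of (2.1) is the degree of $H$ at $\mathbf 0$.

On a simplex far from the zero of $\mathbf g$, some $g_i$ has a constant strict sign. There $H\neq\mathbf 0$ and $H_ig_i\ge0$. So the linear homotopy from $H$ to $\mathbf g$ has no distant zeros, and their degrees agree. □

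As printed, the label in [5] counts all nonnegative entries. That rule can miss $\mathcal M$ altogether. If $g_1=x_1$ and $g_2=-x_2$, vertices with counts $0$ and $N$ are incomparable and never share a simplex. We therefore read the rule in [5] as the classical one.

For an $N\times d$ matrix $A$ of full rank, let $\mu_\tau(A)$ be the Lebesgue measure of the set of $\mathbf b$ for which $\tau$ is accepted with $\mathbf g=A\mathbf x+\mathbf b$. The set of $\mathbf b$ for which $\tau$ meets $\mathcal M$ has measure $\operatorname{vol}(A\tau)=|\det(AW)|/N!$. Let $\operatorname{avg}_u$ denote the average over $u\in\mathbb Z^d/P\mathbb Z^d$.

**Definition 2.3 (Surplus)** *The surplus of a scheme at $A$ is $S(A)=\lambda(A)/\nu(A)$, where*

$$\lambda(A)=\sum_W\operatorname{avg}_u\sum_\pi\mu_{\tau(u,W,\pi)}(A),\qquad \nu(A)=\sum_W|\det(AW)|.$$

To interpret this, choose $\mathbf v^0$ uniformly in $[0,P\delta)^d$. By Fubini's theorem, the expected numbers of accepted faces and of faces meeting $\mathcal M$, per unit $K$-volume of $\mathcal M$, are

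$$\frac{\lambda(A)}{\delta^K\sqrt{\det AA^T}}\qquad\text{and}\qquad\frac{\nu(A)}{\delta^K\sqrt{\det AA^T}}. \tag{2.2}$$

Their ratio does not depend on $\delta$.

## 3 The lower bound

The Sperner assumption forces the signs $\chi_\tau$ to be correlated with a determinant. We will show that short labels, computed separately at the vertices, say very little about that determinant. The required correlation can then arise only from a very large number of accepted faces. This use of product sets is borrowed from the discrepancy method of communication complexity [9].

Put $\phi_\tau(A)=\int_{\mathbb R^N}\chi_\tau(A\mathbf x+\mathbf b)\,d\mathbf b$, so that $|\phi_\tau|\le\mu_\tau$.

**Lemma 3.1** *If $\det(AW)\ne0$, then*

$$\operatorname{avg}_u\sum_\pi\operatorname{sgn}(\pi)\,\phi_{\tau(u,W,\pi)}(A)=D\det(AW). \tag{3.1}$$

*In particular, $S(A)\ge1$ for every $A$ of full rank.*

PROOF. Integrate (2.1) over $\mathbf b$ in a fundamental domain of the lattice $PAW\mathbb Z^N$. The right side becomes $DP^N\det(AW)$. Translating a face by $PW\mathbf z$ has the same effect as adding $PAW\mathbf z$ to $\mathbf b$. So the left side becomes the sum of $\operatorname{sgn}(\pi)\phi_{\tau(u,W,\pi)}(A)$ over $\pi$ and $u\in v+W\{0,\ldots,P-1\}^N$. Now average over $v$. □

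Let $Z=[Z_0,\ldots,Z_N]$ have independent standard Gaussian columns in $\mathbb R^N$. Let $\Delta$ be the square matrix with columns $(Z_j-Z_{j-1})/2$.

**Lemma 3.2** *If the event $F=\{Z_0\in E_0,\ldots,Z_N\in E_N\}$ has probability $w>0$, then*

$$|\mathbb E[\mathbf 1_F\det\Delta]|\le w\left(\frac{2\log(1/w)}N\right)^{N/2}.$$

*For every $\Lambda'\ge1/2$, this is at most $(2\Lambda')^{N/2}(w+e^{-N\Lambda'})$.*

PROOF. Let $p_j=\mathbb P(Z_j\in E_j)$ and $m_j=\mathbb E[Z_j\mid Z_j\in E_j]$. Jensen's inequality gives

$$e^{\|m_j\|^2}\le\mathbb E[e^{m_j\cdot Z_j}\mid Z_j\in E_j]\le e^{\|m_j\|^2/2}/p_j.$$

Thus $\|m_j\|^2\le2\log(1/p_j)$, which is the familiar level-one inequality [12]. Summing gives $\sum_j\|m_j\|^2\le2\log(1/w)$.

Now $2^N\det\Delta$ is the determinant of $Z$ with a first row of ones added. The columns remain independent given $F$, so the conditional expectation is obtained by replacing each $Z_j$ with $m_j$. Hadamard's inequality on the rows and the arithmetic-geometric mean inequality give

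$$|\mathbb E[\det\Delta\mid F]|\le2^{-N}\sqrt{N+1}\,\Big(\frac1N\sum_j\|m_j\|^2\Big)^{N/2}.$$

This proves the first bound. For the second, treat $w\ge e^{-N\Lambda'}$ and $w<e^{-N\Lambda'}$ separately, using that $e^{-x}x^{N/2}$ decreases for $x\ge N/2$. □

**Theorem 3.3** *Take any scheme with $q$ labels and radius $R$. Let $A_0$ have orthonormal rows, and let $0<\eta\le1/2$. There is an $A$ with $\|A-A_0\|\le\eta$ and*

$$S(A)\ge\left(\frac{c\,\eta^2N}{\log(NR)\,\log(NRq)}\right)^{N/2}. \tag{3.2}$$

PROOF. Take $c\le1$. Since $S\ge1$, we may assume that the right side of (3.2) exceeds one. Then $\eta\ge N^{-1/2}$ and $\log(NRq)\le N$. With $C_1$ large and chosen below, set

$$\Lambda=C_1\log(NR),\qquad\Lambda'=\Lambda+2\log q,\qquad s=\frac{\eta}{4\sqrt{N\Lambda}}.$$

Let $A=A_0+sG$, where $G$ has independent standard Gaussian entries. We use the bound $\mathbb P(\|G\|>\sqrt N+\sqrt d+t)\le e^{-t^2/2}$ from [4]. It shows that the event $\mathcal E=\{s\|G\|\le\eta\}$ fails with probability at most $e^{-N\Lambda}$. The same holds for $\{s\|Z\|\le\eta\}$.

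*Separating the vertices.* Fix $\tau=\tau(u,W,\pi)=[v_0,\ldots,v_N]$, and let $V$ have columns $v_j-v_{j-1}$. The rows of $GV$ have covariance $V^TV\succeq I$. The rows of $\Delta$ have covariance $T/4\preceq I$, where $T$ is tridiagonal with entries $-1,2,-1$ and $\det T=N+1$. We may therefore couple $G$ and $Z$, independently row by row, so that

$$GV=Y+\Delta,$$

with $Y$ Gaussian and independent of $Z$. The restriction of $G$ to the orthogonal complement of the range of $V$ is taken independent of $(Y,Z)$.

Given $G$, the rows of $\Delta$ are independent, and $\mathbb E[\Delta\mid G]=GV(V^TV)^{-1}T/4$. Hence

$$\mathbb E[\det\Delta\mid G]=\frac{N+1}{4^N}\cdot\frac{\operatorname{sgn}(\pi)\det(GW)}{\det W^TW}.$$

Also $\mathbb E[\det(AW)\det(GW)]=s^NN!\det W^TW$. Indeed, the columns of $GW$ are independent and symmetric, so in the column expansion of $\det(AW)$ only the term $s^N\det(GW)$ contributes.

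Set $I_\tau=\mathbb E[\phi_\tau(A)\det\Delta]$. Multiplying (3.1) by $\det(GW)$ and taking expectations gives

$$\operatorname{avg}_u\sum_\pi I_{\tau(u,W,\pi)}=D(N+1)\,N!\,(s/4)^N. \tag{3.3}$$

*Bounding one term.* In the integral defining $\phi_\tau$, substitute $\mathbf b'=Av_0+\mathbf b-sZ_0/2$. Then

$$\mathbf g(v_j)=\mathbf b'+a_j+sZ_j/2, \tag{3.4}$$

where $a_j$ depends only on $Y$. If $s\|G\|\le\eta$ and $s\|Z\|\le\eta$, the distance assumption confines acceptance to $\mathbf b'\in Q=[-3R\sqrt N,3R\sqrt N]^N$. In all cases,

$$\mu_\tau(A)\le\big(2R\sqrt d\,(1+\|G\|)\big)^N,\qquad|\det\Delta|\le\|Z\|^N.$$

The $4N$-th moments of $1+\|G\|$ and $\|Z\|$ are at most $(CN)^{2N}$. Put $\theta=(NR)^{C_0N}e^{-N\Lambda/2}$. By the Cauchy-Schwarz inequality we can choose $C_0$, independently of $C_1$, so that:

1. restricting $\mathbf b'$ to $Q$ changes $I_\tau$ by at most $\theta$;
2. $\mathbb E[\mu_\tau\mathbf 1_{\mathcal E^c}]\le\theta$;
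3. $\operatorname{vol}(Q)e^{-N\Lambda}\le\theta$.

Fix $Y$ and $\mathbf b'$. By (3.4), each of the $q^{N+1}$ possible label vectors defines an event of the kind in Lemma 3.2. Sum that lemma over the accepted label vectors, noting that $q^{N+1}e^{-N\Lambda'}\le e^{-N\Lambda}$. Then integrate over $\mathbf b'\in Q$ and $Y$. The probabilities $w$ contribute at most $\mathbb E\mu_\tau$, and so

$$|I_\tau|\le(2\Lambda')^{N/2}\big(\mathbb E[\mu_\tau\mathbf 1_{\mathcal E}]+3\theta\big). \tag{3.5}$$

*Conclusion.* Let $\kappa=s/(4\sqrt{2\Lambda'})$. Our initial reductions give $\kappa\ge1/(23(C_1+2)N^2)$, while $\theta=(NR)^{(C_0-C_1/2)N}$. Choose $C_1$ so large that $3\theta\le\kappa^N/2$. Then (3.3) and (3.5) give, for every family $W$,

$$\operatorname{avg}_u\sum_\pi\mathbb E[\mu_{\tau(u,W,\pi)}\mathbf 1_{\mathcal E}]\ge N!\,\kappa^N/2.$$

On $\mathcal E$ we have $|\det(AW)|\le(3/2)^N(d/N)^{N/2}\le3^N$. Summing over families yields $\mathbb E[S(A)\mathbf 1_{\mathcal E}]\ge N!(\kappa/3)^N/2$. Since $N!\ge(N/e)^N$, this proves (3.2). □

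The same loss occurs on compact feasible sets, as assumed in [5].

**Corollary 3.4** *Fix a scheme and a matrix $A$ of full rank. There is a smooth $\mathbf g$ with compact connected zero set $\mathcal M$, on which $\nabla\mathbf g$ has the singular values of $A$, with the following property. For all sufficiently small $\delta$ and uniformly random $\mathbf v^0$, the expected number of accepted faces is at least $S(A)/3$ times the expected number of $N$-faces meeting $\mathcal M$.*

PROOF. Choose orthonormal coordinates $(\mathbf y,\mathbf z)\in\mathbb R^N\times\mathbb R^K$ in which $A\mathbf x=A'\mathbf y$. In $(y_1,\mathbf z)$-space take the two discs $\|\mathbf z\|\le\rho$ at $y_1=0$ and $y_1=-1$. Join them by a rim of fixed profile to form a smooth closed hypersurface. The rim has volume $O(\rho^{K-1})$. Let $\psi$ be a smooth defining function equal to the outward signed distance near this hypersurface, and put $\mathbf g=A'(\psi,y_2,\ldots,y_N)^T$.

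Near the upper disc $\mathbf g=A\mathbf x$. For small $\delta$, the distance assumption therefore lets us apply the first density in (2.2) over $\|\mathbf z\|\le\rho-1$. The second density applies to both discs. A translate $\mathbf x+\delta\tau$ meets the rim $\mathcal M'$ exactly when $\mathbf x\in\mathcal M'-\delta\tau$. By the area formula this set has volume at most $\delta^N\operatorname{vol}_N(\tau)\operatorname{vol}_K(\mathcal M')$. So the rim meets $O(\rho^{K-1}\delta^{-K})$ faces on average. Take $\rho$ large. □

## 4 A matching procedure

We now split the equations into blocks and let a different part of each face test each block. A vertex then needs to report on only a few blocks.

Fix $1\le k\le N$. Put $m=\lceil N/k\rceil$, $n_i=\min(ik,N)$ and $k_i=n_i-n_{i-1}$. Block $i$ consists of equations $n_{i-1}+1,\ldots,n_i$. Denote the corresponding parts of $\mathbf g$ and $A$ by $\mathbf g^{(i)}$ and $A_i$.

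Let $\epsilon=1/(12N)$. Choose an $\epsilon$-net of the unit sphere in $\mathbb R^{k_i}$ with at most $(49N)^{k_i}$ points, any $k_i$ of which are linearly independent. A small perturbation of a maximal $\epsilon/2$-separated set will do. Let $H_i(v)$ be the first net point within $\epsilon$ of $\mathbf g^{(i)}(v)/\|\mathbf g^{(i)}(v)\|$. If $\mathbf g^{(i)}(v)=\mathbf 0$, use any fixed net point.

The *color* of $v$ is the sum of its coordinates modulo $d+1$, taken in $\{0,\ldots,d\}$. The vertices of a simplex have distinct colors, and their order by color is a cyclic rotation of their order in the chain.

**Algorithm 4.1 (Block Scheme)**

**Step 1:** *Label a vertex $v$ of color $a$ by the net points $H_i(v)$ for which $[n_{i-1},n_i]$ meets $[a-K,a]$.*

**Step 2:** *Given an $N$-face, list its vertices as $u_0,\ldots,u_N$ in order of color. Let $\tau_i=[u_{n_{i-1}},\ldots,u_{n_i}]$.*

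**Step 3:** *If the points $H_i(u)$, for $u$ a vertex of $\tau_i$, have $\mathbf 0$ in their convex hull, let $\chi_i$ be the orientation of the simplex they form. Otherwise let $\chi_i=0$.*

**Step 4:** *Return $\prod_i\chi_i$ times the sign of the reordering in Step 2.*

The color of $u_j$ lies in $[j,j+K]$, so the labels contain everything needed in Step 3. General position of the net makes the orientation well defined. Each label concerns at most $K+2k$ equations.

**Theorem 4.2** *Algorithm 4.1 is a scheme with $q\le(49N)^{K+2k}$, $R=2\sqrt N$ and $D=\pm1$. If $K\le N/\log N$, then*

$$S(A)\le(CN/k)^{N/2}$$

*for every $A$ with singular values in $[1/2,3/2]$.*

PROOF. *The distance assumption.* Suppose that $\chi_i\ne0$. Let $z_j$ be the values of $\mathbf g^{(i)}$ at the vertices of $\tau_i$. We claim that their convex hull contains a point $p$ with

$$\|p\|\le2\epsilon\operatorname{diam}\{z_j\}. \tag{4.1}$$

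This is clear if some $z_j$ vanishes. Otherwise some convex combination of the $z_j/\|z_j\|$ has norm at most $\epsilon$. Rescaling it gives a point $p$ of the hull with

$$\|p\|\le\epsilon\max_j\|z_j\|\le\epsilon(\|p\|+\operatorname{diam}\{z_j\}),$$

which proves (4.1). On an accepted face, each block of each value therefore has norm at most twice the diameter of all the values. This gives $R=2\sqrt N$.

*The Sperner assumption.* Let $F$ be the flat in (2.1), and extend each $H_i$ piecewise linearly over $F$. Let $F_i$ be the subcomplex of simplices on which $H_i$ has no zero. It contains the $(k_i-1)$-skeleton. Step 3 computes the signed number of zeros of $H_i$ on a $k_i$-simplex. Thus $\chi_i$ is a cocycle of $(F,F_i)$ representing the pullback of the generator of $H^{k_i}(\mathbb R^{k_i},\mathbb R^{k_i}\setminus\{\mathbf 0\})$.

Steps 2 and 4 form the simplicial cup product of these cocycles, using the order by color. The cross product of the generators generates $H^N(\mathbb R^N,\mathbb R^N\setminus\{\mathbf 0\})$, and relative cup products are natural [6, §3.2]. So the product is the pullback of this generator by $H=(H_1,\ldots,H_m)$.

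On any simplex far from the zero of $\mathbf g$, some block $\mathbf g^{(i)}$ has nearly constant direction. There $H_i\cdot\mathbf g^{(i)}>0$. Hence $\bigcup_iF_i$ contains all but finitely many simplices, and the left side of (2.1) is the degree of $H$, up to a fixed sign. The same inequality shows that the linear homotopy from $H$ to $\mathbf g$ has no distant zeros. This proves (2.1).

*One block.* Let $\mathbf g=A\mathbf x+\mathbf b$ and $\rho=1/\sqrt{8N}$. We have $\operatorname{diam}(A\tau)\le\frac32\sqrt{2N}$. By (4.1), $\chi_i\ne0$ forces $-\mathbf b^{(i)}$ to lie within $\rho$ of the simplex $A_i\tau_i$.

Let $E$ have the successive edges of that simplex as columns, and let $U$ be the upper triangular matrix of ones. After a translation, the $\rho$-neighborhood lies in twice the symmetric convex hull of the columns of

$$X=[\,EU,\ \rho\sqrt{k_i}\,I\,].$$

By Carathéodory's theorem, this hull is covered by the symmetric hulls of $k_i$ columns at a time. There are at most $4^{k_i}$ choices of columns. The Cauchy-Schwarz inequality and the Cauchy-Binet formula bound the volume of the neighborhood by $8^{k_i}\sqrt{\det XX^T}/k_i!$. Since $\det U=1$ and $\|U^{-1}\|\le2$,

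$$\det XX^T=\det(E^TE+k_i\rho^2U^{-T}U^{-1})\le\det\Big(E^TE+\frac{k_i}{2N}I\Big). \tag{4.2}$$

*Summing over faces.* Fix $W$. Put $w_0=-\sum_{j\ge1}w_j$, $\widehat W=[w_0,W]$ and

$$\Gamma_i=(A_i\widehat W)^TA_i\widehat W+\frac{k_i}{2N}I.$$

The differences $u_j-u_{j-1}$ form a sequence of $N$ distinct columns of $\widehat W$, and this sequence determines $\pi$. If block $i$ uses the set $J_i$ of columns, the right side of (4.2) is the principal minor $\det\Gamma_i[J_i]$. Each tuple $(J_1,\ldots,J_m)$ comes from $\prod_ik_i!$ sequences. Therefore, for every $u$,

$$\sum_\pi\mu_{\tau(u,W,\pi)}(A)\le8^N\sum_{(J_1,\ldots,J_m)}\prod_i\sqrt{\det\Gamma_i[J_i]}. \tag{4.3}$$

There are at most $(N+1)m^N$ tuples. The principal minors of $\Gamma_i$ of order $k_i$ sum to at most $(\operatorname{tr}\Gamma_i)^{k_i}/k_i!\le e^{\operatorname{tr}\Gamma_i}$. Moreover,

$$\sum_i\operatorname{tr}\Gamma_i\le\|A\|^2\|\widehat W\|_F^2+N\le10N.$$

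By the Cauchy-Schwarz inequality, (4.3) is at most $(8e^5)^N\sqrt{N+1}\,m^{N/2}$, where $m\le2N/k$.

A family corresponds to a partition of $\{0,\ldots,d\}$ into $N+1$ classes, with the unused coordinates in the class of $0$. Such a partition is generated by a forest with $K$ edges. So there are at most $(d+1)^{2K}\le e^{4N}$ families. Finally, the families of coordinate vectors alone give $\nu(A)\ge\sqrt{\det AA^T}\ge2^{-N}$. □

Let $S^*(B)$ be the infimum, over schemes with $q\le2^B$ and $R\le N^2$, of the supremum of $S(A)$ over matrices with singular values in $[1/2,3/2]$.

**Corollary 4.3** *If $K\le N/\log N$ and $3K\log_2(49N)\le B\le N\log N$, then (1.2) holds.*

PROOF. Apply Theorem 3.3 with $\eta=1/2$, and Theorem 4.2 with $k=\lfloor B/(3\log_2(49N))\rfloor\ge K$. □

Allowing $R$ to be any larger fixed power of $N$ changes only the constant in the lower bound.

## 5 Pivoting analysis

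One might hope that the spurious faces form separate components which are never visited. We show that this can fail in the strongest way.

Take $K=1$ and the classical labels, and write points as $(\mathbf x,t)\in\mathbb R^N\times\mathbb R$. An $(N+1)$-simplex has either zero or two completely labeled $N$-faces. Pivoting enters through one and leaves through the other, so it follows a uniquely determined path.

**Theorem 5.1** *Let $N=2n\ge4$. There is a smooth $\mathbf g$, arbitrarily $\mathcal C^2$-close to $(\mathbf x,t)\mapsto\mathbf x$, with the following properties on the unit mesh.*

1. *Its zero set is a line parallel to the $t$-axis, which meets $N+1$ of the $(N+1)$-simplices in each unit slab.*
2. *Exactly one pivoting path joins $t=0$ to $t=N^2$, and it has at least $((n-1)!)^2\ge N!/(2^NN^2)$ steps.*

This is optimal up to a factor $C^N$. If $\|\mathbf g-\mathbf x\|_\infty<1$, every simplex on the path lies in $[-1,1]^N\times\mathbb R$, which contains $2^N(N+1)!$ simplices per slab.

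We will prescribe a labeling of $\mathbb Z^N$ at each integer time. The following lemma describes the path between consecutive times $t$ and $t'=t\pm1$.

**Lemma 5.2** *Let $\sigma\subset\mathbb R^N$ be an $N$-simplex that is completely labeled at time $t$. Suppose the path leaves $\sigma\times\{t\}$ toward $t'$.*

*(a) If no vertex of $\sigma$ changes label, the path goes to $\sigma\times\{t'\}$.*

*(b) Suppose exactly one vertex $v$ of $\sigma$ changes label, from $j$ to $l$. Let $\sigma'$ be the neighbor obtained by replacing the vertex originally labeled $l$ with $w'$. If $w'$ has label $j$ at both times, the path goes to $\sigma'\times\{t'\}$. If it has label $l$ at both times, the path returns to $\sigma'\times\{t\}$.*

PROOF. The prism over $\sigma$ in (a), or over $\sigma\cup\sigma'$ in (b), is a union of simplices. Its sides contain no completely labeled face. Indeed, each side either lies over $N$ vertices with constant labels, or omits a vertex whose label occurs nowhere else in $\sigma\cup\sigma'$. The only completely labeled horizontal faces are the two named ones. The path enters through one and must leave through the other. □

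PROOF OF THEOREM 5.1. The path will run through pairs of permutations by adjacent transpositions, in a variant of the Steinhaus-Johnson-Trotter order [8].

*Realizing labelings.* Call the classical labeling of $\mathbf x\in\mathbb Z^N$ *standard*. Fix $\mathbf a$ with $0<a_1<\cdots<a_N<1$ and a small $\varepsilon>0$. The map $\mathbf x+\varepsilon\mathbf a$ produces the standard labels. Its zero $-\varepsilon\mathbf a$ is interior to the simplex

$$\sigma_0=\{0\ge x_1\ge\cdots\ge x_N\ge-1\}.$$

This is the only completely labeled simplex. Standard labels are nondecreasing along chains, so step $j$ of a completely labeled chain must raise $x_j$ from $-1$ to $0$.

Suppose $v\ne\mathbf 0$ has $v_1,\ldots,v_l\ge0$ and $v_{l+1}=0$. We can give $(v,t)$ the label $l$ by subtracting from $g_{l+1}$ a smooth bump of height $\varepsilon$ and radius $1/3$ centered there. For small $\varepsilon$, finitely many such changes leave the zero set unchanged and are $\mathcal C^2$-small. Property 1 then holds, since the zero set runs inside $\sigma_0\times\mathbb R$.

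For $J\subseteq[n]=\{1,\ldots,n\}$, define points of $\mathbb Z^n\times\mathbb Z^n$ by

$$x^1(J)=(\mathbf 0,\mathbf 1_J-\mathbf 1),\qquad x^2(J)=(\mathbf 1_J,\mathbf 0).$$

These form two cubes that meet at the origin, which will always have label $N$. Away from the origin, we can realize any label in $\{0,\ldots,n-1\}$ on the first cube and any label in $\{n,\ldots,N-1\}$ on the second.

The *base labeling* $L_0$ gives $x^1(J)$ the label $|J|$ and $x^2(J)$ the label $n+|J|-1$, except at the origin. Elsewhere it is standard. For orderings $\alpha_1,\alpha_2$ of $[n]$, the points $x^i(J)$ with $J$ an initial segment of $\alpha_i$ form a Kuhn simplex $\sigma(\alpha_1,\alpha_2)$. All of these simplices are completely labeled by $L_0$.

*Digits.* The digit $d_r$ of an ordering is the position of $r$ among the letters $1,\ldots,r$. The digits determine the ordering. Let $m_r=1$ for odd $r$ and $m_r=2$ for even $r$. A *state* is a pair of orderings, each with $m_r\le d_r\le r$ for all $r$. Each digit has an odd number of allowed values, and there are at least $((n-1)!)^2$ states. Exchanging $r$ with an adjacent smaller letter changes $d_r$ by one and no other digit.

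List the digits as $d_n,\ldots,d_1$ for $\alpha_1$, followed by those for $\alpha_2$. Define two partial involutions on states:

- $\iota_+$ takes the first digit that is not minimal and exchanges its value within the pairs $(m_r+1,m_r+2),\ldots,(r-1,r)$.
- $\iota_-$ takes the first digit that is not maximal and exchanges its value within the pairs $(m_r,m_r+1),\ldots,(r-2,r-1)$.

Their edges form a single path through all states, from the all-maximal state to the all-minimal one. To see this, induct on the number of digits. Adding a new first digit replaces each node by a path through the values of that digit. The old $\iota_-$ edge attaches at the maximal end and the old $\iota_+$ edge at the minimal end.

*Tests.* We define labelings $L_1,\ldots,L_T$ and $L_{-1},\ldots,L_{-T}$, each obtained from $L_0$ by a single rule. In both lists we run through $i=1,2$, and for each $i$ through $r=n,\ldots,1$.

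- In the positive list, take $p=n-1,n-3,\ldots,n-r+m_r+1$ in turn. The rule gives every $x^i(J)$ with $|J|=p-1$ and $r\notin J$ the base label of the sets of size $p$ in cube $i$.
- In the negative list, take $p=m_r,m_r+2,\ldots,r-2$ in turn. The rule gives every $x^i(J)$ with $|J|=p+1$ and $r\in J$ the base label of the sets of size $p$ in cube $i$.

Both ranges are empty when $r=m_r$. All of these labels are realizable, and $T=\sum_r(r-m_r)\le n(n-1)/2$. A state *fails* a test if the rule changes a label of its simplex.

Suppose the digits of the letters larger than $r$ are minimal. Those letters are inserted at position $1$ or $2$, so they do not disturb the last $r-1$ positions. If $d_r=m_r$, the state passes all positive tests for $r$. Otherwise $r$ is at position $n-r+d_r$. The first failed test for $r$ is then the one for which this position is $p$ or $p+1$.

If instead the digits of the larger letters are maximal, then $r$ is at position $d_r$. The state passes all negative tests for $r$ when $d_r=r$. Otherwise it first fails the one with $d_r\in\{p,p+1\}$.

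Consequently, at the first failed test in either list, exchanging positions $p$ and $p+1$ performs $\iota_+$ or $\iota_-$, respectively. The new state passes the same earlier tests.

Place $L_{-T},\ldots,L_T$ at consecutive times. By Lemma 5.2(a), a path leaving $L_0$ keeps its simplex until just before its first failed test. At that test exactly one vertex changes label, and it takes the label of the vertex with $|J|=p$. Replacing the latter vertex exchanges positions $p$ and $p+1$. The replacement has the same base label at both times. By Lemma 5.2(b) the path turns around, and it returns to $L_0$ in the new state.

So a path arriving from $L_{-T}$ in the all-maximal state $(\mathrm{id},\mathrm{id})$ applies $\iota_+$ and $\iota_-$ alternately, and visits every state.

*Reaching the first state.* Let $u_0<\cdots<u_N$ be the vertices of $\sigma_0$, and put $u_{N+j}=x^2([j])$ for $1\le j\le n$. Let $\sigma_j=[u_j,\ldots,u_{N+j}]$, so that $\sigma_n=\sigma(\mathrm{id},\mathrm{id})$.

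For $0\le j\le n$, define $\widetilde L_j$ from the standard labeling as follows. Give $u_{N+h}$ the label $n+h-1$ for $1\le h\le n$, and give $u_{n+h}=x^1([h])$ the label $h$ for $0\le h<j$. Then $\widetilde L_0$ is standard on $\sigma_0$, and $\widetilde L_n$ agrees with $L_{-T}$ on $\sigma_n$.

From $\widetilde L_j$ to $\widetilde L_{j+1}$, the vertex $u_{n+j}$ changes from label $n+j$ to label $j$. The vertex of $\sigma_j$ originally labeled $j$ is $u_j$, and its replacement $u_{N+j+1}$ has label $n+j$. Lemma 5.2(b) carries the path forward from $\sigma_j$ to $\sigma_{j+1}$.

Use $\widetilde L_0,\ldots,\widetilde L_n,L_{-T},\ldots,L_T$ at times $1,2,\ldots$, and the standard labeling at all other times. Since $n+2T+2<N^2$, the slices $t=0$ and $t=N^2$ each contain exactly one completely labeled face. Only finitely many such faces lie between them, so the path entering through the first leaves through the second. On the way it visits every state. Finally, $(n!)^2\ge N!/2^N$. □

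## 6 Discussion

The *a priori* distance bound in [5] can be kept with very short labels. The expectation that an accepted face contains a feasible point cannot. For every scheme with $N+1$ labels and polynomial radius, Theorem 3.3 and Corollary 3.4 give a well-conditioned compact problem on which the accepted faces outnumber those meeting $\mathcal M$ by a factor of at least $N^{N/2-o(N)}$, in expectation, on all fine meshes. For $K\le N/\log N$, reducing the worst-case surplus to $C^N$ takes at least order $N/\log N$ bits per vertex, and order $N\log N$ bits suffice.

The results carry over to affine images of the Kuhn triangulation, with conditioning measured in mesh coordinates. They do not cover other triangulations, or labels computed from the values at several vertices. Theorem 3.3 counts faces and not pivots. Theorem 5.1 counts pivots, but only for the classical labels and for a map adapted to the mesh.

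Two questions remain. One is to close the logarithmic gap in (1.2). The other is whether the pivoting path is still superexponentially long when the Jacobian is randomly perturbed, in the sense of smoothed analysis [13].

## References

[1] E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction*. Springer, 1990.

[2] E. L. Allgower and P. H. Schmidt. An algorithm for piecewise-linear approximation of an implicitly defined manifold. *SIAM Journal on Numerical Analysis*, 22:322–346, 1985.

[3] J.-D. Boissonnat, S. Kachanovich, and M. Wintraecken. Tracing isomanifolds in $\mathbb R^d$ in time polynomial in $d$ using Coxeter-Freudenthal-Kuhn triangulations. *SIAM Journal on Computing*, 52:452–486, 2023.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

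[5] D. W. Dreisigmeyer. A simplicial continuation direct search method. Report LA-UR-07-2755, Los Alamos National Laboratory, 2007.

[6] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[7] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

[8] S. M. Johnson. Generation of permutations by adjacent transposition. *Mathematics of Computation*, 17:282–285, 1963.

[9] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[10] M. Mirzakhani and J. Vondrák. Sperner's colorings and optimal partitioning of the simplex. arXiv:1611.08339, 2016.

[11] O. R. Musin. Around Sperner's lemma. arXiv:1405.7513, 2014.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

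[14] M. J. Todd. *The Computation of Fixed Points and Applications*. Springer, 1976.

[15] M. J. Todd. On the computational complexity of piecewise-linear homotopy algorithms. *Mathematical Programming*, 24:216–224, 1982.
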